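# Entropy Estimation with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of estimating the Shannon entropy of an unknown distribution over $k$ symbols to within $\pm\alpha$, when each of $n$ users holds one sample and may send only $\ell$ bits. We determine the required number of users up to a universal constant, for every $k$, every $\ell\le\lceil\log_2k\rceil$ and every $\alpha$ below a universal constant.

In the non-interactive setting with public coins, the answer is
$$\Theta\Big(\frac{k}{\alpha\ell}+\frac{k}{2^\ell\alpha^2}+\frac{\log^2k}{\alpha^2}\Big).$$
At constant accuracy this is $\Theta(k/\ell)$. Earlier results place it between $k/2^{\ell/2}+k/\log k$ and $k^2/(2^\ell\log k)$.

In the interactive setting, the middle term becomes $\frac{k}{2^\ell\alpha}\min(1/\alpha,\sqrt k)$. Two rounds attain this bound, and the matching lower bound holds for arbitrary blackboard protocols. We also show that support size and distance to uniformity require $\Theta(k/\ell)$ users at constant accuracy, with or without interaction.

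## 1 Introduction

Some properties of a distribution can be estimated from fewer samples than are needed to learn it. The best known example is the entropy $H(p)=-\sum_ip_i\ln p_i$ of a distribution $p$ on $[k]=\{1,\dots,k\}$. With full access to the samples, estimating $H(p)$ to within $\pm\alpha$ has sample complexity of order
$$n_0=\frac{k}{\alpha\log k}+\frac{\log^2k}{\alpha^2}$$
[VV11, JVHW15, WY16]. In distributed learning, however, the samples stay on the users' devices, and the server sees only a short message about each one.

This paper asks how many users are needed to estimate $H(p)$ when each holds an independent sample from $p$ and sends at most $\ell$ bits. The corresponding question is well understood for two other basic tasks. At constant accuracy, learning $p$ takes $\Theta(k^2/2^\ell)$ users [HÖW18, BHÖ20, ACT20b], and testing uniformity with public coins takes $\Theta(k/2^{\ell/2})$ users [ACT20a, ACT20b]. For entropy, to our knowledge, even the exponent of $k$ has remained open.

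**Non-interactive versus interactive protocols:** In a *non-interactive* protocol, a user's message depends only on its sample and on public coins. In an *interactive* protocol, users write bits on a shared blackboard, and each bit may depend on everything written before it. A user may speak several times, provided that it writes at most $\ell$ bits in total.

Two difficulties are specific to entropy. First, optimal estimators rely on collisions among many samples, and short messages do not reveal whether two samples are equal. Second, the known lower bounds use priors with about $\log k$ matching moments. To go above $k/\log k$ one must match fewer moments, and then the raw samples do distinguish the two priors. One has to show that the messages do not.

### 1.1 Results and comparison with earlier work

Table 1 lists our bounds next to the best ones that we know to follow from earlier work.

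| Problem | This work (upper and lower bound) | Earlier upper bound | Earlier lower bound |
|---|---|---|---|
| Entropy, non-interactive | $\frac{k}{\alpha\ell}+\frac{k}{2^\ell\alpha^2}+\frac{\log^2k}{\alpha^2}$ | $\frac{k}{2^\ell}\,n_0$ | $n_0+\frac{k}{2^{\ell/2}\alpha}$ |
| Entropy, interactive | $\frac{k}{\alpha\ell}+\frac{k\min(1/\alpha,\sqrt k)}{2^\ell\alpha}+\frac{\log^2k}{\alpha^2}$ | $\frac{k}{2^\ell}\,n_0$ | $n_0$, plus $\frac{k}{2^{\ell/2}\alpha}$ if each user speaks once |
| Support size and distance to uniformity, constant $\alpha$ | $\frac k\ell$ | $\frac{k^2}{2^\ell\log k}$ | $\frac{k}{\log k}$, plus $\frac{k}{2^{\ell/2}}$ for distance if each user speaks once |

*Table 1: Number of users, up to constant factors.*

**Non-interactive protocols:** The earlier upper bound comes from simulating one full sample with $O(k/2^\ell)$ users [ACT20b] and then running a centralized estimator. The earlier lower bound comes from uniformity testing [ACT20a, ACL+22], which reduces to entropy estimation by Pinsker's inequality. Neither is tight. At constant accuracy, $O(k)$ one-bit messages suffice, and further bits help only linearly. In particular, the centralized rate $k/\log k$ requires messages of length $\Omega(\log k)$.

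Our protocol is a multilevel Monte Carlo estimator [Gil08, BG15] that follows a few random cells of the domain at each level. Subsampling a domain at geometric scales is familiar from sketching [IW05]. The final bias correction uses polynomial approximation, as in [JVHW15, WY16, OSW16, WY19], but with degree $\Theta(\ell)$. Public coins cannot be dispensed with, since without them uniformity testing already needs $\Omega(k^{3/2}/2^\ell)$ users [ACT20a]. We do not determine the private-coin rate.

**Interactive protocols:** Interaction gives no improvement when $\alpha\ge k^{-1/2}$. For smaller $\alpha$ it can save a factor as large as $k/\log^2k$, and two rounds obtain the whole saving. Our lower bounds start from the Fisher information bound of [BHÖ20] and the moment-matching method of [VV11, JVHW15, WY16]. The new steps are Lemmas 4.4 and 4.6. They bound the distance between two mixtures by the *total* Fisher information in the transcript, with no dependence on the number of symbols.

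**Related models:** The streaming algorithms of [ABIS19, AMNW22] estimate entropy with a constant number of memory words, the latter from $(k/\alpha^2)\,\mathrm{polylog}(1/\alpha)$ samples. They read some samples in full, so they are not $\ell$-bit protocols. The protocols of [BBG+22] treat collision entropy, Gini entropy, and the Shannon entropy of structured joint distributions. Entropy estimation under local differential privacy is studied in [Iss26].

## 2 Preliminaries and Definitions

Throughout, $k\ge2$, $1\le\ell\le\lceil\log_2k\rceil$ and $0<\alpha\le1$. Hidden constants are universal unless we say otherwise. For a vector $\theta$ and a set $A$ of coordinates, $\theta(A)=\sum_{i\in A}\theta_i$.

### 2.1 $\ell$-Bit Protocols

**Definition 2.1.** A deterministic $\ell$-bit protocol is a finite binary tree. Each internal node is labeled by a user $u$ and a function $[k]\to\{0,1\}$, which $u$ applies to its sample to select a child. No user labels more than $\ell$ nodes on any root-to-leaf path. Each leaf is labeled by an output. A randomized protocol is a distribution over deterministic ones.

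A protocol is *non-interactive* if each user's bits depend only on its sample and the coins. It has *two rounds* if the users form two groups, the first group is non-interactive, and the bits of a user in the second group may also depend on those of the first group.

### 2.2 Accuracy Definitions

A protocol is *$\alpha$-accurate* for a functional $F$ if, for every $p$, its output on independent samples from $p$ is within $\alpha$ of $F(p)$ with probability at least $2/3$. We write $n_{\mathsf{NI}}$ and $n_{\mathsf{Int}}$ for the least number of users in an $\alpha$-accurate protocol for $H$ that is, respectively, non-interactive and unrestricted.

### 2.3 Probability facts

**Fact 2.2.** Let $N\sim\mathrm{Poi}(\lambda)$. Then $\mathbb E(1-s)^N=e^{-s\lambda}$ and $\lambda\,\mathbb Ef(N+1)=\mathbb E[Nf(N)]$. In particular,
$$\lambda\,\mathbb E\tfrac1{N+1}=1-e^{-\lambda},\qquad\lambda^2\,\mathbb E\tfrac1{(N+1)(N+2)}\le1 .$$
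Moreover, $\operatorname{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2$ [Kla85].

**Fact 2.3** ([BL76])**.** If a density on an open convex set is proportional to $e^{-\Psi}$ and $\nabla^2\Psi\succeq aI$ with $a>0$, then its covariance matrix is at most $I/a$.

## 3 Protocols for Entropy Estimation

In this section we pad the domain so that $k=2^K$, which at most doubles $k$. Put
$$b=2^{\ell-1},\qquad L=\lceil\ell/4\rceil,\qquad\phi(x)=-x\ln x,\qquad g(x,y)=\phi(x)+\phi(y)-\phi(x+y).$$
The function $g$ is homogeneous of degree one. We will also use
$$9^L/b\le18(\sqrt3/2)^\ell=O(\ell^{-2}).\tag{1}$$

### 3.1 A Non-Interactive Protocol

We begin with the procedure that the users run.

> **Algorithm 1: $\mathsf{Count}(m;A_1,\dots,A_b)$**
>
> **Input:** a rate $m$ and disjoint sets $A_1,\dots,A_b\subseteq[k]$.
> 1. Using public coins, recruit $\mathrm{Poi}(m)$ fresh users.
> 2. Each of them sends the index of the set containing its sample, or $\bot$ if there is none.
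> 3. Return the number of times each index was sent.

There are $b+1\le2^\ell$ possible messages. The returned counts are independent, with laws $\mathrm{Poi}(m\,p(A_j))$.

Using public coins, relabel the symbols by a uniformly random bijection $h:[k]\to\{0,1\}^K$. A string $v\in\{0,1\}^r$ defines a *cell of depth $r$*, which consists of the symbols whose label starts with $v$. Write $p(v)$ for its probability, and define
$$\Phi(r,m)=\sum_{v\in\{0,1\}^r}\mathbb E\,\phi(N_v/m),\qquad N_v\sim\mathrm{Poi}(m\,p(v)).$$
This is the expected empirical entropy at depth $r$ and rate $m$. It depends on $h$ when $r<K$.

The protocol is built from *stages*, each with a depth $r\ge\ell-1$ and a rate $m$. One *run* of a stage picks a uniformly random set $\mathcal V$ of $b$ cells of depth $r$. It calls $\mathsf{Count}$ at most twice at rate $m$, forms a statistic $Z_v$ for each $v\in\mathcal V$, and returns
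$$\frac{2^r}{b}\sum_{v\in\mathcal V}Z_v .$$
There are four kinds of stage.

| Stage | Depth | $Z_v$ | Target | Variance bound |
|---|---|---|---|---|
| $\mathsf{Start}(m)$, $m\ge1$ | $\ell-1$ | $\phi(N_v/m)$ | $\Phi(\ell-1,m)$ | $(1+2\ln(1+m))^2/m$ |
| $\mathsf{Split}(r,m)$ | $r<K$ | $g(N_{v0},N_{v1})/m$ | $\Phi(r+1,m)-\Phi(r,m)$ | $2/b$ |
| $\mathsf{Double}(r,m)$ | $r$ | $\frac{(N_v+N_v')\ln2-g(N_v,N'_v)}{2m}$ | $\Phi(r,2m)-\Phi(r,m)$ | $4^r/(bm^2)$ |
| $\mathsf{Debias}(m)$ | $K$ | $w(N_v)/m$ | $H(p)-\Phi(K,m)$ | $4\cdot9^Lk^2/(bm^2)$ |

In $\mathsf{Split}$, one call counts the cells $v0$ and the other counts the cells $v1$. In $\mathsf{Double}$, the two calls give independent counts $N_v,N'_v$ of the same cells. The function $w$ is defined in Lemma 3.3.

> **Algorithm 2: $\mathsf{Combine}$**
>
> **Input:** a list of stages, with rates $m_j$ and variance bounds $\varsigma_j$.
> 1. Let $\Gamma=\sum_j\sqrt{\varsigma_jm_j}$ and $T_j=\big\lceil100\,\Gamma\alpha^{-2}\sqrt{\varsigma_j/m_j}\,\big\rceil$.
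> 2. For each $j$, average $T_j$ independent runs of stage $j$.
> 3. Return the sum of these averages.

> **Algorithm 3: $\mathsf{Prot}_{\mathsf{NI}}$**
> 1. Let $M$ be the least power of two with $M\ge64k/(\alpha\ell)$, and let $\kappa=\min(1,M/k)$.
> 2. Return the output of $\mathsf{Combine}$ on the following stages:
>    - $\mathsf{Start}(\kappa b)$;
>    - $\mathsf{Split}(r,\kappa2^r)$ and $\mathsf{Double}(r+1,\kappa2^r)$ for $r=\ell-1,\dots,K-1$;
>    - $\mathsf{Double}(K,m)$ for each power of two $m$ with $\kappa k\le m<M$;
>    - $\mathsf{Debias}(M)$.

The coins determine every call to $\mathsf{Count}$, so the protocol is non-interactive. They also determine the number of users. To make that number fixed, we abort if it exceeds ten times its expectation. This happens with probability at most $1/10$.

**Theorem 3.1 (Accuracy of Algorithm 3).** *$\mathsf{Prot}_{\mathsf{NI}}$ is $\alpha$-accurate for $H$, and its number of users is*
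$$O\Big(\frac{k}{\alpha\ell}+\frac{k}{2^\ell\alpha^2}+\frac{\ell^2}{\alpha^2}\Big).$$

The idea is that the targets telescope to $H(p)$, while each increment is spread evenly enough over the cells to be estimated from $b$ of them. A heavy symbol causes no difficulty, because $g(x,y)$ is large only when both arguments are, and two heavy symbols rarely share a deep cell. We first construct the bias correction. The next lemma uses the Chebyshev approximation of monomials [NR76, SV14].

**Lemma 3.2.** *For each $s\ge0$ there is a function $\omega_s$ on the nonnegative integers with $|\omega_s|\le3^L$ such that, for every $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$,*
$$|\mathbb E\,\omega_s(N)-e^{-s\lambda}|\le2e^{-L/(4s)}\qquad(s>1).$$
*For $s\le1$ we may take $\omega_s(N)=(1-s)^N$, which has no bias.*

*Proof.* Let $s>1$ and $d=\lceil Ls\rceil\le2Ls$. Let $Y$ be a sum of $d$ independent uniform signs, and let $\mathcal T_j$ be the $j$-th Chebyshev polynomial. The identity $\cos^d\vartheta=\mathbb E\cos(Y\vartheta)$ gives $y^d=\mathbb E\,\mathcal T_{|Y|}(y)$. Define
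$$\sum_{j=0}^Lq_jy^j=\mathbb E\big[\mathcal T_{|Y|}(y)\,\mathbf 1\{|Y|\le L\}\big].$$
On $[0,1]$ this polynomial differs from $y^d$ by at most $\Pr[|Y|>L]\le2e^{-L^2/(2d)}\le2e^{-L/(4s)}$. The recurrence $\mathcal T_{j+1}=2y\mathcal T_j-\mathcal T_{j-1}$ gives $\sum_j|q_j|\le3^L$.

Set $\omega_s(N)=\sum_jq_j(1-js/d)^N$. Since $js/d\in[0,1]$, we have $|\omega_s|\le3^L$. Its expectation is $\sum_jq_jy^j$ at $y=e^{-s\lambda/d}$, where $y^d=e^{-s\lambda}$. ∎

**Lemma 3.3.** *Let $w(N)=\int_0^\infty(e^{-sN}-\omega_s(N))\,s^{-2}ds$. Then $|w|\le2\cdot3^L$, and for every $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$,*
$$\big|\mathbb E\,w(N)-\big(\mathbb E[N\ln N]-\lambda\ln\lambda\big)\big|\le8/L .$$

*Proof.* For $s\le1$ we have $0\le e^{-sN}-(1-s)^N\le\frac12Ns^2e^{-s(N-1)}$, so this range contributes at most $e/2$ to $|w|$. The range $s>1$ contributes at most $1+3^L$. This proves the first claim.

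For $x\ge0$,
$$x\ln x=\int_0^\infty\frac{e^{-sx}-1+x(1-e^{-s})}{s^2}\,ds,$$
because both sides vanish at $0$ and $1$ and have second derivative $1/x$. The integrand is nonnegative for integer $x$, so by Tonelli's theorem
$$\mathbb E[N\ln N]-\lambda\ln\lambda=\int_0^\infty\frac{\mathbb Ee^{-sN}-e^{-s\lambda}}{s^2}\,ds .$$
By Lemma 3.2, this differs from $\mathbb Ew(N)$ by at most $\int_1^\infty2e^{-L/(4s)}s^{-2}ds\le8/L$. ∎

**Lemma 3.4.** *Given $h$, a run of $\mathsf{Start}$, $\mathsf{Split}$ or $\mathsf{Double}$ is unbiased for its target, and a run of $\mathsf{Debias}(m)$ has bias at most $8k/(mL)$. For every stage, the variance of a run given $h$, averaged over $h$, is at most the bound in the table.*

*Proof.* Fix $h$. A run has mean $\sum_v\mathbb EZ_v$, where the sum is over all cells of depth $r$. The $Z_v$ are independent given $\mathcal V$, and sampling without replacement does not increase variance. So the variance of a run is at most
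$$\frac{2^r}b\sum_v\big(\operatorname{Var}Z_v+(\mathbb EZ_v)^2\big)=\frac{2^r}{b}\sum_v\mathbb EZ_v^2 .\tag{2}$$

*Start.* The mean is the target by definition. All cells are used, so the variance is $\sum_v\operatorname{Var}Z_v$. Raising $N$ by one changes $\phi(N/m)$ by at most $(1+\ln m+\ln(1+N))/m$, and the square of this expression is concave in $N$. Fact 2.2 and Jensen's inequality give $\operatorname{Var}Z_v\le p(v)(1+2\ln(1+m))^2/m$. Now sum over $v$.

*Split.* The mean is the target because $g$ is homogeneous and $N_{v0}+N_{v1}\sim\mathrm{Poi}(m\,p(v))$. Since $\ln(1+z)\le\sqrt z$,
$$0\le g(x,y)=x\ln(1+y/x)+y\ln(1+x/y)\le2\sqrt{xy}.$$
Hence $\mathbb EZ_v^2\le4p(v0)p(v1)$. An ordered pair of distinct symbols lands in $(v0,v1)$ for some $v$ of depth $r$ with probability $\frac12\cdot\frac{k2^{-r-1}}{k-1}\le2^{-r-1}$. Therefore $\mathbb E_h\sum_vp(v0)p(v1)\le2^{-r-1}$, and (2) averages to at most $2/b$.

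*Double.* Expanding the definition gives
$$Z_v=\phi\Big(\frac{N_v+N_v'}{2m}\Big)-\tfrac12\phi\Big(\frac{N_v}m\Big)-\tfrac12\phi\Big(\frac{N'_v}m\Big),$$
so the mean is the target. Let $s=N_v+N'_v$. If $s=0$ then $Z_v=0$. Otherwise,
$$0\le2mZ_v=s\cdot\mathrm{KL}\big(\mathrm{Ber}(N_v/s)\,\|\,\mathrm{Ber}(1/2)\big)\le(N_v-N_v')^2/s .$$
Given $s$, the difference $N_v-N'_v$ is a sum of $s$ uniform signs, and its fourth moment is at most $3s^2$. Thus $\mathbb EZ_v^2\le3/(4m^2)$, and (2) gives the bound.

*Debias.* For $\lambda=mp_i$ and $N\sim\mathrm{Poi}(\lambda)$ we have $\phi(p_i)-\mathbb E\phi(N/m)=(\mathbb E[N\ln N]-\lambda\ln\lambda)/m$. Apply Lemma 3.3 and (2). ∎

**Proof of Theorem 3.1:** Given $h$, all runs are independent. So for any list of stages, the conditional variance of the output of $\mathsf{Combine}$, averaged over $h$, is at most
$$\sum_j\varsigma_j/T_j\le\alpha^2/100 .\tag{3}$$
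Its expected number of users is at most
$$2\sum_jT_jm_j\le200\,\Gamma^2/\alpha^2+2\sum_jm_j .\tag{4}$$

In Algorithm 3 we have $\kappa\ge1/\ell$, so $1\le\kappa b\le2^\ell$ and the $\mathsf{Start}$ stage is admissible. For every $h$ the targets sum to $H(p)$, so the bias is at most $8k/(ML)\le\alpha/2$. By (3) and Chebyshev's inequality, the protocol fails with probability at most $1/25+1/10$.

It remains to evaluate (4). The rates form geometric sequences bounded by $M$, so $\sum_jm_j=O(M)$. The contributions to $\Gamma$ are as follows.

- $\mathsf{Start}$ contributes $O(\ell)$.
- The stages indexed by $r$ have $\varsigma_j\le4/(b\kappa^2)$ and rates $\kappa2^r$. Together they contribute $O(\sqrt{k/(b\kappa)})$.
- Each remaining stage $\mathsf{Double}(K,m)$ contributes $k/\sqrt{bm}$. Together they contribute $O(\sqrt{k/(b\kappa)})$.
- $\mathsf{Debias}$ contributes $2\cdot3^Lk/\sqrt{bM}$.

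Since $1/\kappa\le1+k/M$, inequality (1) gives
$$\Gamma^2=O\Big(\ell^2+\frac kb+\frac{k^2}{\ell^2M}\Big)=O\Big(\ell^2+\frac kb+\alpha^2M\Big).$$
Substituting this and $M=O(k/(\alpha\ell))$ into (4) proves the theorem. ∎

### 3.2 A Two-Round Protocol

When $\alpha<k^{-1/2}$, we can afford a rough histogram of the whole domain. A second round then measures the cross-entropy between $p$ and that histogram, using one bit per user.

> **Algorithm 4: $\mathsf{Prot}_{\mathsf{Two}}$**
> 1. Let $m_0$ be the least power of two with $m_0\ge20\sqrt k/\alpha$. Let $M$ be the least power of two with $M\ge\max(m_0,64k/(\alpha\ell))$. Let $a=\ln(k+1)$.
> 2. *(Round one.)* Let $\widehat\Delta$ be the output of $\mathsf{Combine}$ on $\mathsf{Debias}(M)$ and the stages $\mathsf{Double}(K,m)$, for each power of two $m$ with $m_0\le m<M$.
> 3. *(Round one.)* With $k/b$ calls to $\mathsf{Count}$, obtain independent $N_i\sim\mathrm{Poi}(m_0p_i)$ for all $i\in[k]$. Let $\bar N=1+\sum_iN_i$ and $\psi_i=\ln\frac{\bar N}{N_i+1}\ge0$.
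> 4. *(Round two.)* Recruit $\lceil300a^2/\alpha^2\rceil$ fresh users. User $u$, holding $X_u$, receives an independent public exponential variable $\zeta_u$ of mean $a$ and sends $Y_u=\mathbf 1\{\psi_{X_u}>\zeta_u\}$. Let $\widehat\psi$ be the average of $ae^{\zeta_u/a}Y_u$.
> 5. Return $\widehat\Delta+\widehat\Phi$, where $\widehat\Phi=\widehat\psi+\ln(m_0/\bar N)+\frac1{m_0}\sum_iN_i-1$.

We use the same abort rule as before.

**Theorem 3.5 (Accuracy of Algorithm 4).** *$\mathsf{Prot}_{\mathsf{Two}}$ is $\alpha$-accurate for $H$, and its number of users is*
$$O\Big(\frac{k}{\alpha\ell}+\frac{k^{3/2}}{2^\ell\alpha}+\frac{\log^2k}{\alpha^2}\Big).$$

*Proof.* By Lemma 3.4 and (3), $\widehat\Delta$ estimates $H(p)-\Phi(K,m_0)$ with bias at most $\alpha/2$ and variance at most $\alpha^2/100$. (At depth $K$ the relabeling plays no role.) It is independent of $\widehat\Phi$.

Given round one and $X_u=i$, the variable $ae^{\zeta_u/a}Y_u$ has mean $\psi_i$ and second moment at most $a^2e^{\psi_i/a}$. By Fact 2.2,
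$$\mathbb E\,e^{\psi_{X_u}}\le\sum_ip_i\Big(1+m_0\,\mathbb E\tfrac1{N_i+1}\Big)\le1+k .$$
Since $a>1$, Jensen's inequality bounds the unconditional second moment by $a^2(k+1)^{1/a}=ea^2$. So $\widehat\Phi$ has mean squared distance at most $\alpha^2/100$ from its conditional mean given round one. That conditional mean is
$$\widetilde\Phi=\sum_i\Big(p_i\ln\frac{m_0}{N_i+1}+\frac{N_i}{m_0}-p_i\Big).$$

Fact 2.2 gives $\mathbb E[p_i\ln\frac{m_0}{N_i+1}]=\mathbb E\phi(N_i/m_0)$, so $\mathbb E\widetilde\Phi=\Phi(K,m_0)$. For the variance, let $N\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$, and let $\delta=\ln\frac{N+2}{N+1}$. Then
$$\delta^2\le\tfrac1{(N+1)(N+2)},\qquad\delta\ge\tfrac1{N+2}=\tfrac1{N+1}-\tfrac1{(N+1)(N+2)} .$$
Hence $\lambda^2\mathbb E\delta^2\le1$ and $\lambda\mathbb E\delta\ge1-e^{-\lambda}-1/\lambda$. By Fact 2.2,
$$\operatorname{Var}\big(N-\lambda\ln(N+1)\big)\le\lambda\,\mathbb E(1-\lambda\delta)^2\le2\lambda e^{-\lambda}+2\le3 .$$
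Thus $\operatorname{Var}\widetilde\Phi\le3k/m_0^2\le\alpha^2/100$.

The output therefore has bias at most $\alpha/2$ and variance at most $3\alpha^2/100$. It fails with probability at most $0.12+0.1$.

Since $\ell=O(\sqrt k)$, we have $M=O(k/(\alpha\ell))$. In Step 2, $\Gamma^2=O(k^2/(bm_0)+\alpha^2M)$ as in the previous proof, so by (4) this step uses $O(k^{3/2}/(b\alpha)+M)$ users. Step 3 uses $km_0/b$ users in expectation, and Step 4 uses $O(\log^2k/\alpha^2)$. ∎

## 4 On Tightness of the Bounds

**Theorem 4.1.** *There is a universal constant $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$,*
$$n_{\mathsf{NI}}=\Theta\Big(\frac{k}{\alpha\ell}+\frac{k}{2^\ell\alpha^2}+\frac{\log^2k}{\alpha^2}\Big),\qquad n_{\mathsf{Int}}=\Theta\Big(\frac{k}{\alpha\ell}+\frac{k\min(1/\alpha,\sqrt k)}{2^\ell\alpha}+\frac{\log^2k}{\alpha^2}\Big).$$

The upper bounds are Theorems 3.1 and 3.5. For the lower bounds, we give each symbol a random weight. The likelihood of a transcript is a product of linear forms in the weights, times an exponential, and the Fisher informations of the weights have a bounded sum.

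We use this structure twice. First, when $J$ moments match, changing the prior of one weight has an effect of order $2^{-J}$ times the information about that weight. It matters that this bound is linear in the information: a square-root bound would lose a factor of $\sqrt k$ when summed over symbols. Second, the likelihood is log-concave, which limits what the transcript reveals about the spread of the weights.

### 4.1 The Likelihood of a Transcript

Fix a deterministic protocol with $n$ users and a parameter $t>0$. For $\theta\in[0,\infty)^k$, write $|\theta|=\theta([k])$. Draw $N\sim\mathrm{Poi}(t|\theta|)$ samples from $\theta/|\theta|$. If $N\ge n$, run the protocol on the first $n$ of them, and otherwise do nothing. The *transcript* $\tau$ consists of $N$ and the leaf reached, if any.

The inputs that produce $\tau$ form a product set $A_1\times\dots\times A_N$, with $A_u=[k]$ for a silent user. So $\tau$ has probability
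$$P_\theta(\tau)=\frac{t^N}{N!}\,e^{-t|\theta|}\prod_{u=1}^N\theta(A_u).\tag{5}$$
When this is positive, define
$$S_i=\partial_i\ln P_\theta(\tau)=-t+\sum_{u:\,i\in A_u}\frac1{\theta(A_u)},\qquad V_i=-\partial_i^2\ln P_\theta(\tau)=\sum_{u:\,i\in A_u}\frac1{\theta(A_u)^2}.$$
The following is a Poisson version of the trace bound of [BHÖ20].

**Lemma 4.2.** *We have $\mathbb E_\theta\sum_i\theta_iV_i\le2^\ell t$. If $\theta_i>0$, then $\mathbb E_\theta S_i^2=\mathbb E_\theta V_i$.*

*Proof.* Assume $\theta\ne0$, and note that $\sum_i\theta_iV_i=\sum_u1/\theta(A_u)$. Fix $N$ and all samples except that of user $u$. As this sample varies, the execution branches only at nodes of $u$, so at most $2^\ell$ transcripts can occur. Their sets $A_u$ partition $[k]$, and each occurs with probability $\theta(A_u)/|\theta|$. The conditional expectation of $1/\theta(A_u)$ is therefore at most $2^\ell/|\theta|$. Summing over $u$ and using $\mathbb EN=t|\theta|$ proves the first claim.

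The functions $e^{t|\theta|}P_\theta(\tau)$ are polynomials with nonnegative coefficients that sum to $e^{t|\theta|}$. So we may differentiate $\sum_\tau P_\theta(\tau)=1$ term by term. If $\theta_i>0$, a term that vanishes at $\theta$ vanishes for every value of $\theta_i$. Every other term satisfies $\partial_i^2P_\theta=(S_i^2-V_i)P_\theta$, which proves the second claim. ∎

For a prior $\Pi$ on $\theta$, let $P_\Pi=\mathbb E_{\theta\sim\Pi}P_\theta$.

**Lemma 4.3.** *Suppose a protocol with $n\ge1$ users is $\alpha$-accurate for $F$ on a class of distributions. Let $\mathcal I_0,\mathcal I_1$ be intervals at distance more than $2\alpha$. Suppose that for $j=0,1$, with probability at least $0.95$ under $\Pi_j$, we have $t|\theta|\ge100n$, the distribution $\theta/|\theta|$ is in the class, and $F(\theta/|\theta|)\in\mathcal I_j$. Then $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})>0.1$ for some deterministic $\ell$-bit protocol.*

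*Proof.* If $t|\theta|\ge100n$, then $\Pr[N<n]\le0.02$ by Chebyshev's inequality. The test that selects the interval nearer to the output thus errs with probability at most $1/3+0.05+0.02$ under either prior. For some setting of the coins, the two error probabilities sum to less than $0.9$. ∎

### 4.2 Priors with Matching Moments

**Lemma 4.4.** *Let $J\ge1$ be an integer, $\Lambda>0$ and $t\le J/(4\Lambda)$. Let $\mu_0,\mu_1$ be finitely supported distributions on $[0,\Lambda]$ such that:*

1. *$\mu_1-\mu_0$ is supported on $[0,\Lambda/4]$ and annihilates every polynomial of degree at most $J$;*
2. *both give mass at least $1/(2\Lambda)$ to the point $\Lambda$.*

*Let $\Pi_j$ draw $\theta_1,\dots,\theta_d$ independently from $\mu_j$, with the other weights fixed and the same for both priors. Then every deterministic $\ell$-bit protocol satisfies*
$$\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le6\Lambda J\,2^{\ell-J}.$$

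*Proof.* We first change a single weight. Fix $i$, a vector $\theta$ with $\theta_i=\Lambda$, and a transcript $\tau$. Let $\theta^z$ denote $\theta$ with its $i$-th entry replaced by $z$. If $P_\theta(\tau)=0$, then $P_{\theta^z}(\tau)=0$ for all $z$. Otherwise, (5) gives
$$f(z):=\frac{P_{\theta^z}(\tau)}{P_\theta(\tau)}=e^{-t(z-\Lambda)}\prod_{u:\,i\in A_u}\big(1+a_u(z-\Lambda)\big),\qquad a_u=\frac1{\theta(A_u)}\le\frac1\Lambda .$$

We bound $f$ on the complex disc $|z|\le\Lambda$. There each factor in the product has modulus at most $(1-a_u\Lambda)+a_u|z|\le1$, and the exponential has modulus at most $e^{2t\Lambda}\le2^J$. Hence $|f|\le2^J$. The same bound holds for the function $f_u$ obtained by omitting the factor of user $u$. Since $f_u=f-a_u(z-\Lambda)f_u$,
$$f'=-tf+\sum_ua_uf_u=S_if-(z-\Lambda)\sum_ua_u^2f_u .$$
Put $q=\Lambda^2(S_i^2+V_i)$, so that $|S_i|\le\sqrt q/\Lambda$. On the disc we obtain
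$$|f'-S_if|\le2\cdot2^Jq/\Lambda .\tag{6}$$

Integrating $f'$ along the segment from $\Lambda$ to $z$ gives $|f-1|\le2^J(2\sqrt q+4q)$. Also $|f-1|\le2\cdot2^J$. Using the first bound when $q\le1$ and the second otherwise, we get $|f-1|\le6\cdot2^J\sqrt q$. Together with (6), this gives $|f'-S_i|\le8\cdot2^Jq/\Lambda$. Integrating once more,
$$|f(z)-1-S_i(z-\Lambda)|\le16\cdot2^Jq\qquad(|z|\le\Lambda).$$

By Cauchy's estimate, for $j\ge2$ the coefficient of $z^j$ in $f$ has modulus at most $16\cdot2^Jq\,\Lambda^{-j}$. By assumption 1,
$$\Big|\int f\,d(\mu_1-\mu_0)\Big|\le2\cdot16\cdot2^Jq\sum_{j>J}4^{-j}\le11\cdot2^{-J}q .$$
Multiply by $P_\theta(\tau)$, sum over $\tau$, and use the identity in Lemma 4.2:
$$\Big\|\int P_{\theta^z}\,d(\mu_1-\mu_0)(z)\Big\|_1\le22\cdot2^{-J}\Lambda^2\,\mathbb E_\theta V_i .\tag{7}$$

We now move all weights together. For $\eta\in[0,1]$, let $\Pi_\eta$ draw $\theta_1,\dots,\theta_d$ independently from $(1-\eta)\mu_0+\eta\mu_1$. Take expectations over $\theta\sim\Pi_\eta$ and $\tau\sim P_\theta$. The product rule and (7) give
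$$\Big\|\frac{d}{d\eta}P_{\Pi_\eta}\Big\|_1\le22\cdot2^{-J}\Lambda^2\sum_{i\le d}\mathbb E[V_i\mid\theta_i=\Lambda].$$
By assumption 2, $\mathbb E[V_i\mid\theta_i=\Lambda]\le2\,\mathbb E[\theta_iV_i]$. By Lemma 4.2, the right side is then at most $44\cdot2^{\ell-J}\Lambda^2t\le11\Lambda J2^{\ell-J}$. Integrate over $\eta$ and divide by two. ∎

The priors below are built from divided differences at the squares, as in the dual polynomial of [Špa08].

**Lemma 4.5.** *There is a constant $c_0\in(0,1)$ with the following property. For every $J\ge2$ and $\Lambda=4J^2$, there are $\mu_0,\mu_1$ that satisfy the assumptions of Lemma 4.4, have mean $1$, put no mass on $(0,1)$, and satisfy*
$$\mu_1(\{0\})-\mu_0(\{0\})\ge c_0,\qquad\int y\ln y\,d(\mu_1-\mu_0)(y)\ge c_0 .$$

*Proof.* Let $\mathcal Y=\{j^2:0\le j\le J\}\cup\{2,3\}$. For $y\in\mathcal Y$, let $\nu(y)=(J!)^2/\prod_{y'\in\mathcal Y\setminus\{y\}}(y'-y)$. Partial fractions give
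$$\sum_{y\in\mathcal Y}\frac{\nu(y)}{y+s}=\frac{1}{s(s+2)(s+3)\prod_{j=1}^J(1+s/j^2)}.\tag{8}$$
Expanding at $s=\infty$ shows that $\nu$ annihilates polynomials of degree at most $J+1$.

We have $\nu(0)=1/6$, and for $1\le j\le J$,
$$|\nu(j^2)|=\frac{2(J!)^2}{(J-j)!\,(J+j)!\,|j^2-2|\,|j^2-3|}=O(j^{-4}).$$
For $y\in\{2,3\}$, the value $|\nu(y)|=1/(y\prod_{j\le J}|1-y/j^2|)$ is bounded, because the infinite product has a nonzero limit. So there is a universal $\rho>0$ with $\rho\sum_y(1+y)|\nu(y)|\le1/2$.

The identity $y\ln y=\int_0^\infty\big(\frac y{1+s}-1+\frac s{y+s}\big)ds$ and (8) give
$$\sum_y\nu(y)\,y\ln y=\int_0^\infty\frac{ds}{(s+2)(s+3)\prod_{j\le J}(1+s/j^2)}\ge\frac1{12e^2},$$
where the last step keeps only $s\le1$.

The positive and negative parts $\nu^+,\nu^-$ have equal mass and equal first moments. Set
$$\mu_1=\rho\nu^++\beta\delta_\Lambda+\beta'\delta_0,\qquad\mu_0=\rho\nu^-+\beta\delta_\Lambda+\beta'\delta_0 .$$
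Choose $\beta$ to make the means $1$, which forces $\beta\in[\frac1{2\Lambda},\frac1\Lambda]$. Choose $\beta'$ to make the total masses $1$, which forces $\beta'\ge\frac12-\frac1\Lambda>0$. The lemma holds with $c_0=\rho/(12e^2)$. ∎

### 4.3 Priors with Different Spreads

For $0<\sigma\le1/\pi$, let $\Pi^\sigma$ be the law of $\theta=(1+\sigma x_i)_{i\in[k]}$, where the $x_i$ are independent with density proportional to $\cos^4$ on $(-\pi/2,\pi/2)$. Then $\theta_i\in[1/2,3/2]$.

**Lemma 4.6.** *For all $\sigma_0,\sigma_1\in(0,1/\pi]$, every deterministic $\ell$-bit protocol satisfies*
$$\mathrm{TV}(P_{\Pi^{\sigma_0}},P_{\Pi^{\sigma_1}})\le2\sqrt{2^\ell t}\;|\sigma_1-\sigma_0|.$$

*Proof.* Fix $\sigma$ and let $s(\tau)=\sigma\,\partial_\sigma\ln P_{\Pi^\sigma}(\tau)$. We will show that
$$\mathbb E\,s(\tau)^2\le10\,\sigma^22^\ell t .\tag{9}$$
This gives $\|\partial_\sigma P_{\Pi^\sigma}\|_1\le\sqrt{10\cdot2^\ell t}$, and the lemma follows by integration.

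*Setup.* All derivatives below are with respect to $x$. Let $U(y)=-4\ln\cos y$, so that $U'=4\tan y$ and $U''=4+(U')^2/4$. Put
$$\mathcal U(x)=\sum_iU(x_i),\qquad\mathcal L(x)=\ln P_\theta(\tau),\qquad\Psi=\mathcal U-\mathcal L .$$
The posterior density of $x$ given $\tau$ is proportional to $e^{-\Psi}$. We have $\nabla^2\Psi=D+G$, where
$$D=\operatorname{diag}(U''(x_i))\succeq4I,\qquad G=\sigma^2\sum_u\frac{\mathbf 1_{A_u}\mathbf 1_{A_u}^\top}{\theta(A_u)^2}\succeq0 .$$
Write $\mathbb E_\tau$ for expectation given $\tau$, and let $I_i=\mathbb E_\tau(\partial_i\mathcal L)^2$. By Lemma 4.2 and $\theta_i\ge1/2$,
$$\mathbb E\sum_iI_i=\mathbb E\operatorname{tr}G\le2\sigma^22^\ell t .\tag{10}$$

We will integrate by parts, in the form $\mathbb E_\tau[f\,\partial_i\Psi]=\mathbb E_\tau[\partial_if]$, and likewise under the prior. The boundary terms vanish: the densities have zeros of order four at the boundary, while each $f$ below has at most simple poles there.

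*An exact expansion.* Let $c=\mathbb E_\tau x$ and $v=x-c$, and define
$$\chi=\langle x,\nabla\mathcal U\rangle-k,\qquad\xi=\langle v,\nabla\Psi\rangle-k .$$
Integration by parts gives $\mathbb E_\tau[\xi f]=\mathbb E_\tau\langle v,\nabla f\rangle$, and $\mathbb E[\chi f]=\mathbb E\langle x,\nabla f\rangle$ when $f$ depends only on $x$. In particular $\mathbb E_\tau\xi=0$ and $\mathbb E\chi=0$. It also gives $\mathbb E_\tau\langle x,\nabla\Psi\rangle=k$. Therefore
$$s(\tau)=\mathbb E_\tau\langle x,\nabla\mathcal L\rangle=\mathbb E_\tau\chi=\mathbb E_\tau[\chi-\xi].$$
Since $\nabla\chi=\nabla\mathcal U+Dx$ and $\nabla\xi=\nabla\Psi+(D+G)v$,
$$\begin{aligned}\mathbb E\chi^2&=k+\mathbb E\,x^\top Dx,\\ \mathbb E\xi\chi&=k-\mathbb E\langle c,\nabla\mathcal U\rangle+\mathbb E\,v^\top Dx,\\ \mathbb E\xi^2&=k+\mathbb E\,v^\top(D+G)v .\end{aligned}$$
The terms equal to $k$ cancel, and we obtain
$$\mathbb Es^2\le\mathbb E(\chi-\xi)^2=2\,\mathbb E\langle c,\nabla\mathcal U\rangle+\mathbb E\,c^\top Dc+\mathbb E\,v^\top Gv .\tag{11}$$

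*The first term.* Let $\varphi(y)=e^{U(y)}\int_y^{\pi/2}ze^{-U(z)}dz$. This function is even, and $0\le\varphi\le1/4$ because $z\le U'(z)/4$ for $z\ge0$. Since $(\varphi e^{-U})'=-ye^{-U}$, integration by parts gives $c_i=\mathbb E_\tau[\varphi(x_i)\,\partial_i\mathcal L]$. Hence
$$|c_i|\le\sqrt{I_i}/4 .$$
Also $|\mathbb E_\tau U'(x_i)|=|\mathbb E_\tau\partial_i\mathcal L|\le\sqrt{I_i}$. So the first term of (11) is at most $\frac12\mathbb E\sum_iI_i$.

*The second term.* Evaluating $U$ at $x_i$, we have
$$\mathbb E_\tau U''=\mathbb E_\tau[U'(U'-\partial_i\mathcal L)]\ge\tfrac12\mathbb E_\tau(U')^2-\tfrac12I_i=2\,\mathbb E_\tau U''-8-\tfrac12I_i .$$
Thus $\mathbb E_\tau U''\le8+I_i/2$. Since $c_i^2\le\min(I_i/16,\pi^2/4)$, we get $c_i^2\,\mathbb E_\tau U''\le2I_i$. So the second term is at most $2\,\mathbb E\sum_iI_i$.

*The third term.* The matrix $\bar G=4\sigma^2\sum_u\mathbf 1_{A_u}\mathbf 1_{A_u}^\top/|A_u|^2$ depends only on $\tau$, and $G\preceq\bar G\preceq9G$. By Fact 2.3, $\mathbb E_\tau[vv^\top]\preceq I/4$. So the third term is at most $\frac14\mathbb E\operatorname{tr}\bar G\le\frac94\mathbb E\operatorname{tr}G$.

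Adding the three bounds and applying (10) proves (9). ∎

### 4.4 Proof of Theorem 4.1

We prove a lower bound for each term separately. Let $k_0$ be a sufficiently large constant and $\alpha_0$ a sufficiently small one. Consider an $\alpha$-accurate protocol with $n$ users.

**The term $\log^2k/\alpha^2$.** This bound holds even with full samples [JVHW15, WY16], and we recall the argument. Consider the distributions $(1-y,\frac y{k-1},\dots,\frac y{k-1})$. For $y\le1/3$, the entropy has derivative at least $\ln k$ in $y$. So $y=1/3-3\alpha/\ln k$ and $y=1/3$ give entropies at least $3\alpha$ apart, while the KL divergence is $O(\alpha^2/\ln^2k)$. Hence $n=\Omega(\log^2k/\alpha^2)$.

This term dominates the others, up to a constant, when $k<k_0$. From now on $k\ge k_0$.

**The term $k/(\alpha\ell)$.** We may assume $\alpha\ge1/k$, since otherwise this term is at most $1/\alpha^2$. Set
$$J=2\ell+30,\qquad\Lambda=4J^2,\qquad t=\frac1{16J},\qquad d=k-1,\qquad W=\frac{c_0d}{10\alpha}.$$
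For $\alpha_0\le c_0/10$ we have $d\le W\le k^2$. Let $\Pi_j$ draw $\theta_1,\dots,\theta_d$ independently from the distribution $\mu_j$ of Lemma 4.5, and set $\theta_k=W$. By Lemma 4.4,
$$\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le24J^32^{\ell-J}<0.1\tag{12}$$
for every deterministic protocol.

Let $Z=|\theta|\ge W$ and $Y=\sum_{i\le d}\theta_i\ln\theta_i$. Then
$$H(\theta/|\theta|)=\ln Z-\frac{W\ln W+Y}{Z}.\tag{13}$$
Under $\Pi_j$, the mean of $Z$ is $W+d$. The mean $Y_j$ of $Y$ satisfies $|Y_j|\le d(1+\ln\Lambda)$, and $Y_1-Y_0\ge c_0d$. By Chebyshev's inequality, with probability at least $0.98$,
$$|Z-W-d|\le10\Lambda\sqrt d\qquad\text{and}\qquad|Y-Y_j|\le10\Lambda\ln\Lambda\,\sqrt d .$$

In (13), replace first $Y$ and then $Z$ by its mean. The two partial derivatives involved are $O(1/W)$ and $O(\ln k/W)$, and $\Lambda=O(\ln^2k)$. So the value changes by $O(\sqrt k\ln^3k/W)=O(\alpha\ln^3k/\sqrt k)$, which is at most $\alpha$ for $k\ge k_0$. The values at the means for $j=0,1$ differ by at least $c_0d/(2W)=5\alpha$.

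Thus the entropies lie in intervals at distance at least $3\alpha$. If $n\le tW/100$, Lemma 4.3 contradicts (12). Hence $n=\Omega(k/(\alpha\ell))$.

**The middle term, for interactive protocols.** Let $f(y)=y\ln y-y+1$, so that $0\le f(y)\le(y-1)^2$. With $\bar\theta=|\theta|/k$,
$$\ln k-H(\theta/|\theta|)=\frac1{\bar\theta}\Big(\frac1k\sum_if(\theta_i)-f(\bar\theta)\Big).$$
Let $\gamma(\sigma)=\mathbb Ef(1+\sigma x_1)=O(\sigma^2)$. Under $\Pi^\sigma$, Chebyshev's inequality shows that with probability at least $0.95$,
$$\frac1k\sum_if(\theta_i)=\gamma(\sigma)\pm O(\sigma^2/\sqrt k)\qquad\text{and}\qquad\bar\theta=1\pm O(\sigma/\sqrt k).$$
Since $\bar\theta\ge1/2$, the entropy is then within $C_1\sigma^2/\sqrt k$ of $\ln k-\gamma(\sigma)$, for a constant $C_1$. Moreover,
$$\gamma'(\sigma)=\mathbb E[x_1\ln(1+\sigma x_1)]\ge c_1\sigma,\qquad c_1=\tfrac23\mathbb Ex_1^2 .$$

Choose
$$\sigma_1^2=\min\Big(\frac1{\pi^2},\frac{\alpha\sqrt k}{C_1}\Big),\qquad\sigma_0=\sigma_1-\frac{10\alpha}{c_1\sigma_1}.$$
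For $k\ge k_0$ and $\alpha\le\alpha_0$ we have $\sigma_0\ge\sigma_1/2$, so $\gamma(\sigma_1)-\gamma(\sigma_0)\ge5\alpha$. Each fluctuation is at most $\alpha$, so the entropies again lie in intervals at distance at least $3\alpha$.

Take $t=200n/k$, so that $t|\theta|\ge100n$ always. Lemmas 4.3 and 4.6 give $2\sqrt{2^\ell t}\cdot10\alpha/(c_1\sigma_1)>0.1$. That is,
$$n=\Omega\Big(\frac{k\sigma_1^2}{2^\ell\alpha^2}\Big)=\Omega\Big(\frac{k\min(1/\alpha,\sqrt k)}{2^\ell\alpha}\Big).$$

**The middle term, for non-interactive protocols.** Discard one symbol if necessary, so that $k$ is even. Let $x\in\{\pm1\}^k$ be uniform subject to $x_{2i}=-x_{2i-1}$, and let $p^\sigma=(1+\sigma x)/k$. The quantity $\ln k-H(p^\sigma)$ does not depend on $x$, and its derivative in $\sigma$ is $\operatorname{artanh}\sigma\ge\sigma$. So $\sigma=1/2$ and $\sigma'=1/2+5\alpha$ give entropies more than $2\alpha$ apart.

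Fix the coins. Each user then reports the part containing its sample, in a partition of $[k]$ into at most $2^\ell$ parts. The partition does not depend on $x$. We have $\mathbb E\,x(A)^2\le|A|$ and $p^\sigma(A)\ge|A|/(2k)$. Bounding KL divergence by $\chi^2$ divergence, the expected divergence between the laws of one message under $p^{\sigma'}$ and $p^\sigma$ is at most
$$\mathbb E_x\sum_A\frac{(5\alpha\,x(A)/k)^2}{p^\sigma(A)}\le\frac{50\cdot2^\ell\alpha^2}{k}.$$
The messages are independent given $x$. Accuracy requires the total variation distance between the two laws of the $n$ messages to be at least $1/3$ on average over $x$ and the coins. Pinsker's inequality now gives $n=\Omega(k/(2^\ell\alpha^2))$. ∎

## 5 Support Size and Distance to Uniformity

The total variation distance from $p$ to the uniform distribution on $[k]$ is
$$\Delta(p)=\frac1k\sum_i(1-kp_i)_+ .$$
In support size estimation, $p$ is a distribution on $[k]$ whose nonzero masses are promised to be at least $1/k$, and the target is $|\mathrm{supp}(p)|/k$. Under this promise the target equals $1-\Delta(p)$. So it is enough to give a protocol for $\Delta$ and a lower bound for support size.

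**Theorem 5.1.** *Fix a sufficiently small constant $\alpha>0$. For both tasks, $\alpha$-accurate estimation takes $\Theta(k/\ell)$ users, with or without interaction. The constant in the upper bound depends on $\alpha$.*

*Proof.* For the upper bound, apply the Weierstrass theorem to $(1+\ln y)_+$ on $[0,1]$. This gives $a_0,\dots,a_R$, depending only on $\alpha$, with
$$\Big|(1-z)_+-\sum_{j=0}^Ra_je^{-jz}\Big|\le\alpha/4\qquad\text{for all }z\ge0 .$$
One run picks $b=2^{\ell-1}$ distinct symbols uniformly at random and counts them at rate $m$. It returns the average, over these symbols, of $\sum_ja_j\,\omega_{jk/m}(N_i)$.

By Lemma 3.2, the bias of a run for $\Delta(p)$ is at most $\alpha/4+2\|a\|_1e^{-Lm/(4Rk)}$. This is at most $\alpha/2$ for some $m=O_\alpha(k/\ell)$. By the argument for (2), together with (1), the variance is at most $\|a\|_1^29^L/b=O_\alpha(1)$. Averaging $O_\alpha(1)$ runs and applying the abort rule gives a non-interactive protocol with $O_\alpha(k/\ell)$ users.

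For the lower bound we may assume that $k$ is large. Take $J=2\ell+30$, $\Lambda=4J^2$ and $t=1/(16J)$. Let $\Pi_j$ draw $d=\lfloor k/2\rfloor$ weights independently from the distribution $\mu_j$ of Lemma 4.5, and set the other weights to zero. Then (12) holds.

With probability at least $0.95$, we have $d/2\le|\theta|\le2d\le k$, and the support size is within $10\sqrt d$ of $d(1-\mu_j(\{0\}))$. Nonzero weights are at least $1$, so the promise holds on this event. The two expected support sizes differ by at least $c_0d$, so for small $\alpha$ the targets lie in intervals at distance more than $2\alpha$. Lemma 4.3 now gives $n>td/200=\Omega(k/\ell)$. ∎

We have not determined the optimal dependence on $\alpha$ for these two tasks.
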